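\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Reg}{Reg}

\title{Exact Group Fairness in Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demographic parity asks that all groups receive the same expected return. Existing reinforcement learning (RL) algorithms that remain fair during training cannot enforce this equality. They replace it by a tolerance, start from a policy known to lie strictly within that tolerance, and have regret bounds that diverge as the slack disappears. We show that no slack is needed when the expectation includes the randomness of training. Starting from any fully randomized policy that meets the constraints, our algorithm meets them exactly, for every task, in every episode and in every MDP, with no failure probability. The tolerance may be zero. If the initial policy is unfair, the disparity in expected returns never exceeds its initial value. The regret over $K$ episodes against the best fair policy is $\tilde O(\sqrt K/\rho)$, where $\rho$ measures the linear independence of the policy gradients of the fairness gaps. This rate is optimal in $K$ and $\rho$ up to logarithms. For two groups and $\rho=0$, no exactly fair learner can improve on its initial policy at all. The method is a polynomial-time reduction to learning with approximate constraints. It also applies to discounted problems on arbitrary state spaces and to general constrained MDPs.
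\end{abstract}

\section{Introduction}

A system that learns from its users treats real people while it is still learning, so a fairness requirement has to hold in every episode. Song et al.\ \cite{song}, building on Satija et al.\ \cite{satija}, formulate this requirement for several tasks at once. On each task, the expected return must be the same for all demographic groups.

Neither work achieves this equality. Both relax it to a tolerance $\epsilon>0$ and assume an initial policy whose disparity is at most a known $\epsilon^0<\epsilon$. Their regret bounds grow as $1/(\epsilon-\epsilon^0)$. The same pattern runs through the theory of safe exploration, where slack is what absorbs estimation error. An equality constraint has no slack, and even one trial of an unfamiliar policy seems bound to break it.

In this paper, we show that exact equality is compatible with learning at the rate $\sqrt K$. Consider the people served in episode $k$, and average their outcomes over all randomness, including the earlier episodes. If the initial policy gives every group the same expected return, then so does our algorithm, for every $k$ and every environment. The algorithm uses the data to build a random correction that cancels the effect of exploration exactly in expectation.

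Averaging over the training data is unavoidable here. We prove that a learner whose policy has zero gap \emph{conditionally} on the data cannot learn. When slack is available, our algorithm gives the usual conditional guarantee as well. Two scenarios illustrate the result.

\textbf{Scenario 1: A Recommender System with No Slack.}
A platform runs a randomized policy that just meets its fairness requirements on clicks and on long-term engagement. Slack-based methods give no regret guarantee from this starting point. Our algorithm approaches the best fair policy while the expected gaps meet the requirements in every episode.

\textbf{Scenario 2: Fine-tuning a Model with Unknown Disparities.}
A model is fine-tuned on several tasks, and no fair policy is known in advance. We run the algorithm with tolerance zero. In every episode, the vector of expected gaps is then the initial vector times a number in $[0,1]$. No gap grows or changes sign, and the gaps vanish on average over time.

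\section{Related Works}

\textbf{Group Fairness in Reinforcement Learning.}
The closest works are \cite{satija,song}, whose model we follow. Deng et al.\ \cite{deng} impose fairness at each step, and Eaton et al.\ \cite{eaton} treat many overlapping groups. All of these guarantees involve a tolerance or an error term.

\textbf{Safe Exploration in Constrained MDPs.}
Feasibility in every episode, with high probability, is obtained from a strictly feasible baseline in \cite{liu,bura,yu}. Zuo and Stradi \cite{zuo} move the dependence on the baseline's slack into an additive term, and prove that this term is necessary for such a guarantee. Zero cumulative violation in expectation is known under Slater's condition when $K$ is large \cite{wei}. Without strict feasibility, known methods allow cumulative violation of order $\sqrt K$ \cite{efroni,linear}.

\textbf{Exact Guarantees from Samples.}
Exact demographic parity, averaged over the training sample, is known in supervised regression \cite{chzhen}, where no exploration is needed. Bernoulli factories \cite{keane} enforce exact constraints in mechanism design \cite{dughmi} and in sampling from polytopes \cite{niazadeh}. They use a random number of freely available samples, whereas each of our samples must itself be collected fairly. Correcting the bias of a matrix inverse through its determinant and adjugate is the idea behind determinantal averaging \cite{derezinski}. Increasing an exploration probability geometrically comes from incentivized exploration \cite{mansour,sellke}, where inequalities are enforced on average over a known prior.

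Our construction combines these last two ideas with Wald's identity. To our knowledge, it gives the first sublinear regret bound for RL under unknown equality constraints that hold exactly in each episode.

\section{Exact Multi-Task Group Fairness in Finite-horizon MDP}

\subsection{Preliminaries}

There are $Z\ge2$ groups and $M$ tasks. Each group $z$ has an MDP with $S$ states, $A\ge2$ actions, horizon $H$, a known initial distribution and unknown transitions $P_{z,h}$. Task $m$ gives random rewards in $[0,1]$ with unknown means $r_{z,m,h}(s,a)$. In episode $k\in[K]$, the learner chooses a list $\pi^k=(\pi^k_z)_z$ of possibly history-dependent policies and observes one trajectory $\tau_z$ per group.

Let $U_{z,m}\in[0,1]$ be the total reward of group $z$ on task $m$, divided by $H$. Let $J_{z,m}(\pi)$ be its expectation under $\pi$. The objective is $f(\pi)=\frac1{ZM}\sum_{z,m}J_{z,m}(\pi)$.

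We identify a policy with its \emph{plan} $\pi_z(\tau)$, the product of its action probabilities along $\tau$ \cite{stengel}. Linear combinations and inequalities between policies refer to plans, group by group. The law of a trajectory is the plan times a factor that does not depend on the policy, so returns are linear in the plan. An affine combination of plans is again a plan whenever it is pointwise nonnegative (Lemma 5).

For a vector, $\|\cdot\|$ is the maximum norm. For a matrix it is the induced norm, which is the largest $\ell_1$ norm of a row.

\subsection{Group Fairness}

Let $d=M(Z-1)$. The vector of fairness gaps and its one-episode estimate are
\[
g(\pi)=\big(J_{z,m}(\pi)-J_{Z,m}(\pi)\big)_{z<Z,\,m},\qquad
Y=\big(U_{z,m}-U_{Z,m}\big)_{z<Z,\,m}\in[-1,1]^d .
\]
For $x\in\mathbb R^d$, put $\gap(x)=\max_{i,j,m}|x_{i,m}-x_{j,m}|$, with the convention $x_{Z,m}=0$. This is a norm, and $\|x\|\le\gap(x)\le2\|x\|$. Given a tolerance $\epsilon\in[0,1]$, define
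\[
\cC=\{x:\gap(x)\le\epsilon\},\qquad f^*=\max\{f(\pi):g(\pi)\in\cC\}.
\]
Whenever $f^*$ appears, we assume that this problem is feasible. Exact demographic parity is the case $\epsilon=0$. A learner is \emph{exactly fair} on an instance if
\[
\E[g(\pi^k)]\in\cC\qquad\text{for every }k\in[K].
\]
Our regret charges each deployed policy for both its lost reward and its own violation, with no cancellation between episodes:
\[
\Reg(K)=\sum_{k=1}^K\ell(\pi^k),\qquad
\ell(\pi)=[f^*-f(\pi)]_++\min_{c\in\cC}\|g(\pi)-c\| .
\]
The loss $\ell$ is convex in the plan and is at most $3$.

\medskip\noindent\textbf{Assumption 1.1 (Randomized initial policy)}
The learner has a Markov policy $\pi^0$ that gives every action probability at least $\beta>0$.

\medskip
The disparity $\epsilon^0=\gap(g(\pi^0))$ need not be known, and our bounds depend only logarithmically on $\beta$.

\subsection{Algorithm for Exact Fairness in the Multi-task Setting}

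The algorithm supervises a \emph{base learner}, which need not be fair and which works in batches. In batch $b$, the base learner proposes a policy $\pi_b$ and a target $c_b\in\cC$ for its gaps. It then receives episodes of $\pi_b$ until it asks to end the batch. If it makes $B$ proposals and receives $N_b$ episodes in batch $b$, its regret and violation are
\[
\cR=\sum_{b=1}^BN_b\,[f^*-f(\pi_b)]_+,\qquad \cV=\sum_{b=1}^BN_b\,\|g(\pi_b)-c_b\| .
\]
For a confidence level $\delta\in(0,1)$, set
\[
L=\log(6dK/\delta),\qquad \eta=\frac1{32d},\qquad q_0=\beta^H,\qquad T=\lceil\log_2(1/q_0)\rceil .
\]
We describe the components below. Algorithm 1 in Appendix A puts them together.

\textbf{Steering.}
Fix a known \emph{score} $\psi_z(\tau)=\sum_{h\le H}\psi_{z,h}\in\mathbb R^p$ with $\|\psi_z(\tau)\|_1\le1$. Each $\psi_{z,h}$ is a function of the trajectory up to $a_h$, and has mean zero when $a_h$ is drawn from $\pi^0$. In the tabular case we use the softmax score, which has $p=ZHSA$ and is given in terms of unit vectors by
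\begin{equation}\label{eq:softmax}
\psi_{z,h}=\frac1{2H}\Big(\mathbf e_{z,h,s_h,a_h}-\sum_a\pi^0_{z,h}(a|s_h)\,\mathbf e_{z,h,s_h,a}\Big).
\end{equation}
For $\|u\|\le1$, the function $\pi^u_z(\tau)=\pi^0_z(\tau)(1+\langle u,\psi_z(\tau)\rangle)$ is a plan (Lemma 5).

Given an episode of $\pi^0$, let $X$ be the $d\times p$ matrix whose row $(z,m)$ is $U_{z,m}\psi_z(\tau_z)-U_{Z,m}\psi_Z(\tau_Z)$. This is the usual likelihood-ratio estimate of the policy gradient of the gaps. With $G=\E X$, we have
\[
\|X\|\le2,\qquad g(\pi^u)=g(\pi^0)+Gu .
\]
The \emph{steering margin} is
\[
\rho^*=1/\min\{\|W\|:GW=I\},
\]
with $\rho^*=0$ if $G$ has no right inverse. Thus $\rho^*>0$ means that the gradients of the $d$ gaps are linearly independent. For the score \eqref{eq:softmax}, this fails only if some nonzero linear combination of the gaps is the same for all policies (Lemma 4). A pilot phase finds an estimate $\hat\rho\le1$ of the margin and an approximate right inverse $W$. We put $\kappa=12/\hat\rho$.

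\textbf{Scaled Inverses.}
Fix a proposal $(\pi,c)$ and let $e=g(\pi)-c$. Moving weight $a$ from $\pi^0$ to $\pi$ creates the unwanted gap $ae$. We would like to cancel it by solving $Gu=-ae$. Inverting an estimate of $G$ introduces bias, so we estimate the inverse only up to an unknown scalar and apply the same scalar to $a$.

\medskip\noindent\textbf{Lemma 1 (Scaled inverse)}
\emph{Fix $\hat\rho\in(0,1]$ and $W\in\mathbb R^{p\times d}$ with $\|W\|\le2/\hat\rho$. From a fixed number $N_{\rm inv}=O(d^4L(T+L)/\hat\rho^2)$ of episodes of $\pi^0$, one can compute a random pair $(\phi,\Gamma)$ such that, in every MDP,}
\begin{equation}\label{eq:pair}
\phi\in\{1,-q_0/2\},\qquad\|\Gamma\|\le\kappa/2,\qquad \E[G\Gamma]=\E[\phi]\,I,\qquad\E[\phi]\ge0 .
\end{equation}
\emph{If $\|GW-I\|\le\eta/2$, then with probability at least $1-N_{\rm inv}\exp(-L)$ we also have $\phi=1$ and $\|G\Gamma-I\|\le1$.}

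\medskip
\textbf{Stopped Estimates.}
An unbiased estimate of $ae$ can be too large to give a valid policy, and clipping it would introduce bias. We instead let the weight and the estimate grow together, and stop both before the policy becomes invalid.

Each batch is divided into blocks. In block $j$ we play, for $n_j$ episodes, a policy $\sigma_j$ that satisfies $\sigma_j\ge q_j\pi$. Before the $i$th episode of the block we draw $\zeta_i\sim\mathrm{Bernoulli}(q_j)$. All groups follow $\pi$ if $\zeta_i=1$, and follow $(\sigma_j-q_j\pi)/(1-q_j)$ otherwise. Put $\nu_j=6\sqrt{L/n_j}$ and
\begin{equation}\label{eq:stop}
a_t=\frac{2q_jt}{n_j},\qquad y_t=\frac2{n_j}\sum_{i\le t}\zeta_i(Y_i-c),\qquad
t^*=n_j\wedge\min\{t:a_t+\kappa\|y_t\|>1-2\kappa\nu_j\}.
\end{equation}
With $(a,y)=(a_{t^*},y_{t^*})$ and an independent pair $(\phi_j,\Gamma_j)$ from Lemma 1, the next block uses
\begin{equation}\label{eq:update}
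\sigma_{j+1}=\pi^{u}+a\phi_j(\pi-\pi^0),\qquad u=-\Gamma_jy,\qquad q_{j+1}=a\,\mathbf 1\{\phi_j=1\}.
\end{equation}

\textbf{Exploration by Doubling.}
It remains to obtain the first samples of a policy that has never been played. Every policy satisfies $\pi^0\ge q_0\pi$, so we may start from $\sigma_1=\pi^0$ and $q_1=q_0$. Although $q_0$ is exponentially small, \eqref{eq:stop} only has to estimate $2q_je$, and it does so with bounded terms. The weight therefore doubles in each block until the stopping rule binds. This takes at most $T=O(H\log(1/\beta))$ blocks, after which we double the block lengths.

\subsection{Theoretical Guarantees}

Our first result holds without any condition on $\rho^*$ or on the quality of the base learner.

\medskip\noindent\textbf{Theorem 1.1 (Exact fairness)}
\emph{Under Assumption 1.1, for every MDP, every base learner and every $k\in[K]$, Algorithm 1 satisfies}
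\[
\E[g(\pi^k)]\in\operatorname{conv}\big(\cC\cup\{g(\pi^0)\}\big).
\]
\emph{In particular, it is exactly fair whenever $\epsilon^0\le\epsilon$, including when $\epsilon^0=\epsilon=0$. If $\epsilon=0$ and $\epsilon^0$ is arbitrary, then $\E[g(\pi^k)]=\alpha_k\,g(\pi^0)$ for some $\alpha_k\in[0,1]$.}

\medskip
The second result bounds the cost of exactness. The input $\xi\in(0,1]$ limits the fluctuation of the deployed policies. One may take $\xi=1$ if only Theorem 1.1 is wanted.

\medskip\noindent\textbf{Theorem 1.2 (Regret of the reduction)}
\emph{Suppose that Assumption 1.1 holds and that $\rho=\min\{\rho^*,\xi\}$ is positive. With probability at least $1-\delta$, Algorithm 1 satisfies $\gap(g(\pi^k))\le\max\{\epsilon,\epsilon^0+\xi\}$ for all $k$, and}
\[
\Reg(K)\le32\,\cR+O\left(\frac{\cV+\sqrt{BKL}}{\rho}+\frac{L\,\big(d^2p+Bd^4(T+L)^2\big)}{\rho^2}\right).
\]

The algorithm does not need to know $\rho^*$. If a slack $\epsilon-\epsilon^0>0$ is known, the choice $\xi=\epsilon-\epsilon^0$ also gives the high-probability fairness guarantee of \cite{song}. An optimistic base learner yields the following bound.

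\medskip\noindent\textbf{Theorem 1.3 (Tabular regret)}
\emph{In the setting of Theorem 1.2, use the score \eqref{eq:softmax} and the base learner of Appendix C.4. Then Algorithm 1 takes polynomially many arithmetic operations and linear programs, and with probability at least $1-2\delta$,}
\[
\Reg(K)=\tilde O\left(\frac{HS\sqrt{ZAK}}{\rho}+\frac{M^4Z^5H^3SA}{\rho^2}\right).
\]

Here $\tilde O$ hides logarithms of the parameters, including $1/\beta$ and $1/\delta$. The bound involves neither $\epsilon$ nor $\epsilon^0$, and its leading term depends only logarithmically on the number of tasks. The three theorems are proved in Appendix C.

\subsection{Lower Bounds}

We now show that the hypotheses and the rate are necessary. Let $\epsilon=0$ and fix a Markov policy $\pi^0$. Call a learner \emph{admissible} if it is exactly fair on all tabular instances that have independent Bernoulli rewards and $g(\pi^0)=0$. Call such an instance \emph{interior} if all its mean rewards lie in $[1/4,3/4]$.

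\medskip\noindent\textbf{Theorem 1.4 (Limits of exact fairness)}
\emph{The following hold for every admissible learner.}
\begin{enumerate}\itshape
\item[(a)] On an interior instance, it almost surely never takes an action to which $\pi^0$ gives probability zero.
\item[(b)] On an interior instance, let $\Lambda=\lambda^\top g$ be a combination of gaps in which some $J_{z,m}$ has coefficient $1$. Let $J'$ be the normalized return of this group $z$ for any reward function $r'_h(s,a)\in[0,1]$. Then
\[
\big|\E J'(\pi^k)-J'(\pi^0)\big|\le3\sqrt{Hk\,\E[\Lambda(\pi^k)^2]} .
\]
\item[(c)] For uniform $\pi^0$ and each $\alpha\in(0,1/4]$, there is an interior instance with $Z=M=2$, $S=H=1$, $A=3$ and $\rho^*\ge\alpha/5$ on which
\[
\sum_{k\le K}\E[f^*-f(\pi^k)]=\Omega\Big(\min\Big\{K,\ \frac1\alpha\sqrt{K/\log(2K)}\Big\}\Big).
\]
\item[(d)] For uniform $\pi^0$ and each even $H$, there is an interior instance with $Z=M=S=A=2$ whose achievable gaps include $[-\frac1{12},\frac1{12}]^2$, and on which $\sum_{k\le K}\E[f^*-f(\pi^k)]\ge K/16$ for all $K\le2^{H/2}/64$.
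\end{enumerate}

Part (a) explains Assumption 1.1. By part (b), a learner that improves a return by a constant must deploy policies whose gaps fluctuate by $\Omega(1/\sqrt{Hk})$. In particular, exact fairness conditional on the data rules out learning. Part (c) shows that the rate $\sqrt K/\rho^*$ is optimal up to logarithms. Part (d) shows that the margin cannot simply be replaced by one measured over all policies.

For two groups we obtain a dichotomy on every interior instance. If $\rho^*>0$, Theorem 1.3 gives $\tilde O(\sqrt K)$ regret. If $\rho^*=0$, Lemma 4 gives a nonzero $\lambda$ with $\Lambda\equiv0$. Both groups appear in $\Lambda$, so by part (b) every expected return stays at its initial value forever. Theorem 1.4 is proved in Appendix D.

\section{Exact Multi-Task Group Fairness in Infinite-Horizon MDP}

\subsection{Preliminaries}

Now let the state space be arbitrary, and let $J_{z,m}$ be $(1-\gamma)$ times the expected $\gamma$-discounted return. A trajectory ends after each step with probability $1-\gamma$. We let $U_{z,m}$ be the reward of its last step, so that $\E U_{z,m}=J_{z,m}(\pi)$. We keep Assumption 1.1 and set $H=\lceil\log(ZK/\delta)/(1-\gamma)\rceil$. Any score on the first $H$ steps may be used, such as a bounded and rescaled gradient of the log-likelihood of a policy network.

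\subsection{Algorithm for the Infinite-Horizon Setting}

We run Algorithm 1 with one change. Each proposal is followed for $H$ steps, and $\pi^0$ is followed afterwards. This truncation has no effect on exactness.

\medskip\noindent\textbf{Theorem 2.1 (Discounted problems)}
\emph{Theorem 1.1 holds in this setting. Suppose that the base learner, run alone for $K$ episodes, has $\cR\le\cR_0$, $\cV\le\cV_0$ and $B\le B_0$ with probability at least $1-\delta$. Then Theorem 1.2 holds with probability at least $1-3\delta$, with $(\cR_0+1,\cV_0+2,B_0)$ in place of $(\cR,\cV,B)$.}

\medskip
The proof is in Appendix C.5. We note three consequences of the reduction.

\textbf{Arbitrary Base Learners.}
Let $\epsilon=0$, and suppose that a learner has $\cR+\cV=o(K)$ but switches policy in every episode. Run it for $\lceil\sqrt K\rceil$ episodes and then propose the average of its plans. By convexity we still have $\cR+\cV=o(K)$, and now $B=O(\sqrt K)$. With a fixed positive margin, any such learner therefore gives a no-regret learner that satisfies Theorem 1.1.

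\textbf{Parity in Distribution.}
The proofs of Theorems 1.1 and 1.2 allow $U_{z,m}$ to be any $[0,1]$-valued function of the trajectory. Take the indicators of all but one of the values of a finite outcome, and let $\epsilon=0$. If this outcome has the same distribution in all groups under $\pi^0$, then the same is true in every episode.

\textbf{General Constrained MDPs.}
Theorem 1.1 and the regret bound of Theorem 1.2 hold for any cost vector $Y\in[-1,1]^d$ and any nonempty closed convex $\cC\subseteq[-1,1]^d$. One takes $X=Y\psi^\top$, and the proofs are unchanged. The baseline may lie on the boundary of $\cC$, and $\cC$ may have empty interior.

\section{Conclusion}

Demographic parity can be maintained exactly, in expectation, throughout multi-task reinforcement learning, with $\tilde O(\sqrt K)$ regret. The condition that permits learning is linear independence of the constraint gradients, which takes the place of strict feasibility. Our bound is tight in $K$ and in the steering margin up to logarithms. We do not claim that its other factors are optimal, and its additive term is large. It remains open whether the margin at the initial policy can be confined to that additive term.

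\begin{thebibliography}{99}\small
\bibitem{song} K.~Song, R.~Jiang, R.~Chandra, S.~Zhang. Group fairness in multi-task reinforcement learning. arXiv:2503.07817, 2025.
\bibitem{satija} H.~Satija, A.~Lazaric, M.~Pirotta, J.~Pineau. Group fairness in reinforcement learning. \emph{TMLR}, 2023.
\bibitem{deng} Z.~Deng et al. Reinforcement learning with stepwise fairness constraints. arXiv:2211.03994, 2022.
\bibitem{eaton} E.~Eaton, M.~Hussing, M.~Kearns, A.~Roth, S.~B.~Sengupta, J.~Sorrell. Intersectional fairness in reinforcement learning with large state and constraint spaces. arXiv:2502.11828, 2025.
\bibitem{liu} T.~Liu, R.~Zhou, D.~Kalathil, P.~R.~Kumar, C.~Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. \emph{NeurIPS}, 2021.
\bibitem{bura} A.~Bura et al. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. \emph{NeurIPS}, 2022.
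\bibitem{yu} K.~Yu, D.~Lee, W.~Overman, D.~Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158, 2024.
\bibitem{zuo} Q.~Zuo, F.~E.~Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.
\bibitem{wei} H.~Wei, X.~Liu, L.~Ying. Triple-Q: A model-free algorithm for constrained reinforcement learning with sublinear regret and zero constraint violation. \emph{AISTATS}, 2022.
\bibitem{efroni} Y.~Efroni, S.~Mannor, M.~Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
\bibitem{linear} Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
\bibitem{chzhen} E.~Chzhen, N.~Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Annals of Statistics}, 2022.
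\bibitem{keane} M.~S.~Keane, G.~L.~O'Brien. A Bernoulli factory. \emph{ACM TOMACS}, 1994.
\bibitem{dughmi} S.~Dughmi, J.~Hartline, R.~Kleinberg, R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
\bibitem{niazadeh} R.~Niazadeh, R.~Paes Leme, J.~Schneider. Combinatorial Bernoulli factories: matchings, flows, and other polytopes. \emph{STOC}, 2021.
\bibitem{derezinski} M.~Derezi\'nski, M.~W.~Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. \emph{NeurIPS}, 2019.
\bibitem{mansour} Y.~Mansour, A.~Slivkins, V.~Syrgkanis. Bayesian incentive-compatible bandit exploration. \emph{EC}, 2015.
\bibitem{sellke} M.~Sellke, A.~Slivkins. The price of incentivizing exploration: a characterization via Thompson sampling and sample complexity. \emph{EC}, 2021.
\bibitem{stengel} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 1996.
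\bibitem{jaksch} T.~Jaksch, R.~Ortner, P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\end{thebibliography}

\appendix

\section{Algorithm for Exact Fairness}

\textbf{Algorithm 1.} The inputs are $\pi^0,\beta,\psi,K,\delta,\xi$ and a base learner. The algorithm halts as soon as $K$ episodes have been played.
\begin{enumerate}
\item \emph{Pilot.} For $\hat\rho=\xi,\xi/2,\xi/4,\dots$, play $\pi^0$ for $\lceil128(p+L)/(\eta\hat\rho)^2\rceil$ new episodes, and let $\hat G$ be the average of their matrices $X$. Exit when linear programming finds $W$ with $\hat GW=I$ and $\|W\|\le2/\hat\rho$.
\item Set $\kappa=12/\hat\rho$, $n_0=\lceil(36\kappa)^2L\rceil$ and $n_j=n_0\,2^{\max\{j-T,0\}}$.
\item For each batch, receive a proposal $(\pi,c)$ and do the following.
\begin{enumerate}
\item \emph{Calibration.} Play $\pi^0$ to produce $T+\lceil\log_2K\rceil$ independent pairs $(\phi_j,\Gamma_j)$ by Lemma 1. These episodes are used for nothing else.
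\item Set $\sigma_1=\pi^0$ and $q_1=q_0$. For $j=1,2,\dots$:
\begin{enumerate}
\item Play $\sigma_j$ for $n_j$ episodes, using the coins $\zeta_i$. Pass each episode with $\zeta_i=1$ to the base learner, until it asks to end the batch.
\item If that request was made \emph{before block $j$ began}, go to the next batch.
\item Otherwise compute $\sigma_{j+1}$ and $q_{j+1}$ by \eqref{eq:stop} and \eqref{eq:update}.
\end{enumerate}
\end{enumerate}
\end{enumerate}
The deployed policy $\pi^k$ is $\pi^0$ during the pilot and the calibration, and is $\sigma_j$ during block $j$. There are enough pairs, because block $j$ can be completed only if $n_j\le K$.

The delay in step (ii) is essential. Whether and when $\sigma_{j+1}$ is played is settled before the data that define it are used, which prevents selection bias.

\section{Construction of Scaled Inverses}

\emph{Proof of Lemma 1.} Let $Q=GW$. An episode of $\pi^0$ gives the unbiased estimate $XW$ of $Q$. It satisfies $\|XW\|\le4/\hat\rho$ and $\|XW-I\|\le5/\hat\rho$. Let $n=\lceil128(d+L)/(\eta\hat\rho)^2\rceil$.

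\textbf{Step 1: Stopped rows.}
For each $i\in[d]$, take $n$ separate episodes, and let $x_1,\dots,x_n$ be the $i$th rows of their matrices $XW$. Let $t_i$ be the first $t$ with $\|\sum_{s\le t}(x_s-\mathbf e_i)\|_1>n\eta$, or $n$ if there is none. Define
\[
\hat Q_i=\frac1n\sum_{s\le t_i}x_s,\qquad\theta_i=\frac{t_i}n,\qquad\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d),
\]
and let $\hat Q$ be the matrix with rows $\hat Q_i$. Each term $x_s-\mathbf e_i$ has $\ell_1$ norm at most $5/\hat\rho\le n\eta$. Hence we always have
\begin{equation}\label{eq:row}
\|\hat Q_i-\theta_i\mathbf e_i\|_1\le2\eta .
\end{equation}
Wald's identity (Lemma 6) gives $\E\hat Q_i=\E[\theta_i]\,Q_i$. The pairs $(\hat Q_i,\theta_i)$ are independent. The determinant is multilinear in the rows, and column $i$ of the adjugate is multilinear in the rows other than $i$. With $\bar\theta=\prod_i\E\theta_i$, it follows that
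\begin{equation}\label{eq:det}
\E\det\hat Q=\bar\theta\det Q,\qquad \E[\adj(\hat Q)\,\Theta]=\bar\theta\adj Q .
\end{equation}

Let $\chi=(1+2\eta)^d$. By \eqref{eq:row} and Hadamard's inequality, $\det\hat Q$ and each diagonal entry of $\adj\hat Q$ have absolute value at most $\chi$. For $i\ne j$, the minor that omits row $i$ and column $j$ contains row $j$ without its diagonal entry, so it has absolute value at most $2\eta\chi$. Therefore $\|\adj(\hat Q)\Theta\|\le(1+2\eta d)\chi=\frac{17}{16}\chi$.

\textbf{Step 2: Fixing the sign.}
Let $\hat Q'$ be an independent copy of $\hat Q$. Define a \emph{raw pair} by
\[
\phi'=\chi^{-2}\det\hat Q'\,\det\hat Q,\qquad\Gamma'=\chi^{-2}\det\hat Q'\,\adj(\hat Q)\,\Theta .
\]
Using \eqref{eq:det} and $Q\adj Q=(\det Q)I$, we get
\begin{equation}\label{eq:raw}
|\phi'|\le1,\qquad\|\Gamma'\|\le\tfrac{17}{16},\qquad\E[Q\Gamma']=\E[\phi']\,I,\qquad\E\phi'=(\bar\theta\det Q/\chi)^2\ge0 .
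\end{equation}

\textbf{Step 3: Amplification.}
Let $w=q_0/2$ and $l_{\max}=2T+2+\lceil L\rceil$. Take independent raw pairs $(\phi'_l,\Gamma'_l)$ for $l\le l_{\max}$. This uses $N_{\rm inv}=2dn\,l_{\max}$ episodes. Starting from $x=0$, for $l=1,\dots,l_{\max}$ set
\[
s_l=\min\{x+w,\,1-x\},\qquad x\leftarrow x+s_l\phi'_l .
\]
After the first update with $\phi'_l<3/4$, set all later $s_l$ to zero. Since $|\phi'_l|\le1$, the value $x$ stays in $[-w,1]$. At the end, output $\Gamma=W\sum_ls_l\Gamma'_l$. Output $\phi=1$ with probability $(x+w)/(1+w)$, and $\phi=-w$ otherwise. The conditional mean of $\phi$ is $x$.

Each $s_l$ lies in $[0,1]$ and depends only on the earlier raw pairs. So \eqref{eq:raw} gives
\[
\E\phi=\sum_l\E[s_l]\,\E[\phi'_l]\ge0,\qquad \E[G\Gamma]=\sum_l\E[s_l]\,\E[Q\Gamma'_l]=\E[\phi]\,I .
\]
Every update before the last one raises $x$ by at least $3s_l/4$, and $x\le1$. Hence $\sum_ls_l\le\frac43+1$, and $\|\Gamma\|\le\frac2{\hat\rho}\cdot\frac73\cdot\frac{17}{16}\le\kappa/2$. This proves \eqref{eq:pair}.

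\textbf{Step 4: Accuracy.}
Suppose $\|Q-I\|\le\eta/2$. By Lemma 7, each of the $2d\,l_{\max}$ row samples satisfies
\[
\max_{t\le n}\Big\|\sum_{s\le t}(x_s-Q_i)\Big\|_1\le n\eta/2
\]
except with probability $2^d\exp(-n\eta^2\hat\rho^2/128)\le\exp(-L)$. Assume that all these bounds hold. Then no row stops early, so $\Theta=I$, $\|\hat Q-Q\|\le\eta/2$ and $\|\hat Q-I\|\le\eta$.

The eigenvalues of $\hat Q$ lie within $\eta$ of $1$, and the nonreal ones come in conjugate pairs. Thus $\det\hat Q\ge(1-\eta)^d$, and every raw pair satisfies
\[
\phi'\ge(1-3\eta)^{2d}\ge\tfrac34,\qquad\Gamma'=\phi'\hat Q^{-1},\qquad\|Q\hat Q^{-1}-I\|\le\frac{\eta/2}{1-\eta}\le\eta .
\]
While $x+w\le1-x$, each update multiplies $x+w$ by at least $7/4$. Since $w\ge2^{-T-1}$, this lasts at most $2T+2$ updates. Each later update multiplies $1-x$ by at most $1/4$. So $1-x\le\exp(-L)$ at the end, and $\phi=1$ except with probability $\exp(-L)$.

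Finally, $\|G\Gamma-xI\|\le\eta\sum_ls_l\phi'_l=\eta x$, so $\|G\Gamma-I\|\le\eta+\exp(-L)\le1$. The total failure probability is at most $(2d\,l_{\max}+1)\exp(-L)\le N_{\rm inv}\exp(-L)$. \qed

\section{Proofs of the Upper Bounds}

\subsection{Proof for Theorem 1.1}

We first check that the algorithm is well defined for every possible realization of the data.

\medskip\noindent\textbf{Lemma 2}
\emph{Each $\sigma_j$ is a plan, with $\sigma_j\ge q_j\pi$ and $0\le q_j<1$. Moreover, the values $(a,y)$ computed from block $j$ satisfy}
\begin{equation}\label{eq:room}
a+\kappa\|y\|+\kappa\nu_j\le1 .
\end{equation}

\noindent\emph{Proof.}
The choice of $n_0$ gives $\kappa\nu_j\le1/6$. The quantity $a_t+\kappa\|y_t\|$ starts at zero, and each step increases it by at most $(2+4\kappa)/n_j\le\kappa\nu_j$. The stopping rule therefore gives \eqref{eq:room}. In particular $a<1$ and $\|u\|=\|\Gamma_jy\|\le(1-a)/2$.

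Assumption 1.1 gives $\pi^0\ge q_0\ge q_0\pi$, which is the claim for $j=1$. For later blocks we use $\pi^u\ge(1-\|u\|)\pi^0$. If $\phi_j=1$, then
\[
\sigma_{j+1}-a\pi=\pi^u-a\pi^0\ge(1-a-\|u\|)\,\pi^0\ge0 .
\]
If $\phi_j=-q_0/2$, then $\sigma_{j+1}\ge\frac12\pi^0-\frac12q_0\pi\ge0$. In both cases $\sigma_{j+1}$ is a plan by Lemma 5, and so is $(\sigma_{j+1}-q_{j+1}\pi)/(1-q_{j+1})$. \qed

\medskip
Fix $k$. For $j\ge1$, let $E_{b,j}$ be the event that episode $k$ lies in block $j+1$ of batch $b$. These events are disjoint, and $\pi^k=\pi^0$ outside their union.

Let $\cF_{b,j}$ contain everything that has happened before block $j$ of batch $b$, except the calibration data and random draws behind the pairs of this batch with index at least $j$. The position of block $j+1$ is determined by $\hat\rho$ and the starting time of the batch. By step (ii), whether this block is played is determined before block $j$ begins. Hence $E_{b,j}\in\cF_{b,j}$.

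Condition on $\cF_{b,j}$, on the event $E_{b,j}$. Block $j$ is then played in full. Its terms $\zeta_i(Y_i-c)$ are i.i.d.\ with mean $q_je$, where $e=g(\pi)-c$. Write $\bar a\in[0,1]$ for the conditional mean of $a$. Wald's identity shows that the conditional mean of $y$ is $\bar ae$.

The pair $(\phi_j,\Gamma_j)$ has not influenced anything up to the end of block $j$. It is therefore conditionally independent of $(a,y)$ and satisfies \eqref{eq:pair}. Write $\bar\phi\in[0,1]$ for the conditional mean of $\phi_j$. By \eqref{eq:update} and linearity,
\begin{equation}\label{eq:gap}
g(\sigma_{j+1})=(1-a\phi_j)\,g(\pi^0)+a\phi_j\,c+\big(a\phi_j\,e-G\Gamma_jy\big).
\end{equation}
The last term has conditional mean $\bar a\bar\phi e-\bar\phi\bar ae=0$. Hence
\[
\E[g(\sigma_{j+1})\mid\cF_{b,j}]=(1-\bar a\bar\phi)\,g(\pi^0)+\bar a\bar\phi\,c .
\]
This point lies in the closed convex set $\operatorname{conv}(\cC\cup\{g(\pi^0)\})$, as does $g(\pi^0)$. Averaging over the events $E_{b,j}$ and their complement proves the theorem. \qed

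\subsection{High Probability Good Event}

Let $\mathcal E$ be the event that all of the following hold.
\begin{enumerate}
\item[(E1)] In every completed pilot round, $\|\hat G-G\|\le\eta\hat\rho/4$.
\item[(E2)] Every completed pair has $\phi=1$ and $\|G\Gamma-I\|\le1$.
\item[(E3)] In every completed block, $\|y_t-a_te\|\le\nu_j$ for all $t\le n_j$.
\item[(E4)] Every completed block with $n_jq_j\ge8L$ has $\sum_i\zeta_i\ge n_jq_j/2$.
\end{enumerate}

\noindent\textbf{Lemma 3} \emph{The event $\mathcal E$ has probability at least $1-\delta$.}

\medskip\noindent\emph{Proof.}
By Lemma 7 applied to each row, a pilot round violates (E1) with probability at most $d\exp(-L)$. Under (E1), the output of the pilot satisfies $\|GW-I\|\le\|G-\hat G\|\,\|W\|\le\eta/2$. At most $K/N_{\rm inv}$ pairs are completed, so by Lemma 1, (E2) then fails with probability at most $K\exp(-L)$.

Given the past, a block violates (E3) with probability at most $2d\exp(-9L/8)$, by Lemma 7 applied to each coordinate. It violates (E4) with probability at most $\exp(-L)$, by the multiplicative Chernoff bound. There are at most $K$ pilot rounds and $K$ blocks, so the total is at most $(3d+2)K\exp(-L)\le\delta$. \qed

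\subsection{Proof for Theorem 1.2}

We work on $\mathcal E$.

\textbf{Part 1: Gaps of the deployed policies.}
By (E2), (E3) and \eqref{eq:room}, the last term of \eqref{eq:gap} has norm at most
\[
\|ae-y\|+\|I-G\Gamma_j\|\,\|y\|\le\nu_j+\|y\|\le(1-a)/\kappa .
\]
Since $2/\kappa\le\xi$, we get $\gap(g(\sigma_{j+1}))\le(1-a)(\epsilon^0+\xi)+a\epsilon$. All other episodes use $\pi^0$. This proves the first claim.

\textbf{Part 2: The pilot.}
Let $W^*$ attain the minimum in the definition of $\rho^*$. In a round with $\hat\rho\le\rho^*$, (E1) gives $\|\hat GW^*-I\|\le1/2$. Then $W^*(\hat GW^*)^{-1}$ passes the test. So the pilot ends with $\hat\rho\ge\rho/2$, and $\kappa=O(1/\rho)$. It lasts $O(d^2(p+L)/\rho^2)$ episodes.

\textbf{Part 3: The weight on a proposal.}
Fix a batch that occupies $K_b$ episodes, and put
\[
\Delta=[f^*-f(\pi)]_+,\qquad v=\|e\|\le2,\qquad\bar q=\frac1{1+\kappa v}\ge\frac1{3\kappa}.
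\]
By (E3), the quantity $a+\kappa\|y\|$ is within $\kappa\nu_j$ of $a/\bar q$. So \eqref{eq:room} gives $a\le\bar q$. If the threshold in \eqref{eq:stop} is crossed, then $a\ge(1-3\kappa\nu_j)\bar q$. Otherwise $a=2q_j$. Since $\phi_j=1$,
\[
\min\{2q_j,\ (1-3\kappa\nu_j)\,\bar q\}\le q_{j+1}\le\bar q .
\]
As $3\kappa\nu_j\le1/2$, induction gives $q_j\ge\min\{2^{j-1}q_0,\bar q/2\}$. Thus $q_j\ge\bar q/2$ for $j\ge T$, and
\begin{equation}\label{eq:weight}
(1-3\kappa\nu_{j-1})\,\bar q\le q_j\le\bar q\qquad\text{for }j>T .
\end{equation}
Now use \eqref{eq:weight}, the convexity of $\ell$, and the identity $1-\bar q=\bar q\kappa v$. For $j>T$ they give
\begin{equation}\label{eq:loss}
\ell(\sigma_j)\le q_j(\Delta+v)+3(1-q_j)\le\bar q\,(\Delta+4\kappa v)+9\kappa\nu_{j-1}.
\end{equation}

\textbf{Part 4: Summation.}
The calibration and the first $T+2$ blocks of the batch together take $O(d^4L(T+L)^2/\rho^2)$ episodes, each with loss at most $3$.

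Let $j^*$ be the last block that is begun, and suppose $j^*\ge T+3$. By step (ii), the base learner had not asked to end the batch before block $j^*-1$. It therefore received every episode of block $j^*-2$ that had $\zeta_i=1$. For that block, $n_jq_j\ge n_0/(6\kappa)\ge8L$. So (E4) gives $N_b\ge n_{j^*-2}\,\bar q/4$, and
\[
\sum_{j=T+1}^{j^*}n_j\le8\,n_{j^*-2}\le32N_b/\bar q .
\]
Block $j^*-1$ is completed, so $n_{j^*}\le2K_b$. Summing a geometric series gives $\sum_{j=T+1}^{j^*}n_j\nu_{j-1}=O(\sqrt{LK_b})$. By \eqref{eq:loss}, the blocks after the $T$th contribute at most
\[
32N_b(\Delta+4\kappa v)+O\big(\kappa\sqrt{LK_b}\big).
\]
Sum over the batches, use $\sum_b\sqrt{K_b}\le\sqrt{BK}$, and add the pilot. This gives the stated bound. \qed

\subsection{Proof for Theorem 1.3}

The base learner is the optimistic algorithm of \cite{efroni}, with the doubling schedule of \cite{jaksch}. We include its short analysis for completeness.

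Let $N_{z,h}(s,a)$ be the larger of $1$ and the number of visits to $(z,h,s,a)$ in the episodes received so far. Let $L'=\log(8ZMSAHK/\delta)$. At the start of a batch, set $\iota_{z,h}(s,a)=\sqrt{2SL'/N_{z,h}(s,a)}$. A model is \emph{plausible} if its transitions are within $\iota$ of the empirical ones in $\ell_1$, and its mean rewards lie in $[0,1]$ and within $\iota$ of the empirical ones.

The learner maximizes the model's objective $\tilde f(\pi)$ over Markov policies and plausible models, subject to $\tilde g(\pi)\in\cC$. This is a linear program in the occupancy measures of $(z,h,s,a,s')$ and the products of occupancies with mean rewards. The learner proposes the maximizer $\pi$ with $c=\tilde g(\pi)$, or $(\pi^0,0)$ if the program is infeasible. It ends the batch when some $N_{z,h}(s,a)$ has doubled, so $B\le1+ZSAH\log_2K$.

Whether an episode is passed on is decided before it is played. The episodes received therefore form an initial segment of an ordinary run of the base learner. Since $\cR$ and $\cV$ are sums of nonnegative terms, it suffices to bound them for a full run of $K$ episodes.

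By Lemma 7 and a union bound, the true model is always plausible, with probability at least $1-\delta/2$. Returns depend only on occupancy measures, so a Markov policy attains $f^*$. Hence $\tilde f(\pi)\ge f^*$. Let $\tilde V\in[0,1]$ be the normalized value function of $\pi$ in the chosen model. The value difference identity gives
\[
|\tilde J_{z,m}(\pi)-J_{z,m}(\pi)|
=\Big|\sum_h\E^\pi_z\Big[\frac{\tilde r-r}H+(\tilde P-P)\tilde V_{h+1}\Big]\Big|
\le4\sum_h\E^\pi_z[\iota_{z,h}(s_h,a_h)]=:\omega_z .
\]
Each episode thus adds at most $3\max_z\omega_z$ to $\cR+\cV$. By the Cauchy--Schwarz inequality,
\[
\omega_z^2\le32HSL'\sum_h\E_z^\pi[1/N_{z,h}(s_h,a_h)],
\]
where the counts are those at the start of the batch.

These counts are at least half of the current ones. So for each $(z,h)$, the realized values of $1/N_{z,h}(s_h,a_h)$ sum to at most $2SA(2+\log K)$ over the run. By Lemma 8, their conditional means sum to $O(SAL')$, for all $(z,h)$ with probability at least $1-\delta/2$. Therefore
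\[
\cR+\cV\le3\Big(K\sum_{\text{episodes}}\sum_z\omega_z^2\Big)^{1/2}=O\big(HSL'\sqrt{ZAK}\big).
\]
Substitute this into Theorem 1.2, with $d\le MZ$, $p=ZHSA$ and $T=O(H\log(1/\beta))$. Apart from the linear programs, the algorithm needs only sums, determinants and the ratios in Lemma 5. \qed

\subsection{Proof for Theorem 2.1}

Treat termination as an absorbing state, and treat the steps after $H$ as part of the environment that generates $U$. The law of $U$ and of the first $H$ steps is then the plan times a factor that does not depend on the policy. This, together with $U\in[0,1]$, is the only property of the environment used in Appendices B and C.1--C.3. Theorems 1.1 and 1.2 therefore apply to the truncated proposals.

Couple the base learner's runs with and without truncation. They agree unless one of at most $ZK$ trajectories lasts more than $H$ steps, which has probability at most $ZK\gamma^H\le\delta$. Truncation changes each $J_{z,m}$ by at most $\gamma^H\le1/K$. It therefore adds at most $1$ to $\cR$ and at most $2$ to $\cV$. \qed

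\section{Proof for Theorem 1.4}

\textbf{Part (a).}
Suppose $\pi^0_{z,h}(a|s)=0$, and let $k$ be the first episode in which $(z,h,s,a)$ is visited with positive probability. Change one mean reward at this tuple. This changes neither $g(\pi^0)$ nor the law of $\pi^k$, but it changes $\E g(\pi^k)$. So the learner fails to be exactly fair on one of the two instances.

\textbf{Part (b).}
Let $D(\pi)=J'(\pi)-J'(\pi^0)$. For $|t|\le1/4$, add $t\,(r'_h(s,a)-J'(\pi^0))$ to the mean rewards of group $z$ on task $m$. This adds $tD(\pi)$ to $J_{z,m}(\pi)$, so $\pi^0$ remains fair. Keeping $\Lambda$ as defined on the original instance, admissibility gives
\[
\E_t\big[\Lambda(\pi^k)+tD(\pi^k)\big]=0\qquad\text{for all }|t|\le1/4 .
\]
The likelihood ratio of the first $k-1$ episodes is the polynomial $\prod_i(1+t\omega_i)$, with one factor for each of the $H(k-1)$ affected rewards. For a reward $x$ with original mean $\mu$,
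\[
\omega_i=\big(r'_h(s,a)-J'(\pi^0)\big)\,\frac{x-\mu}{\mu(1-\mu)} .
\]
These are martingale differences with $|\omega_i|\le4$ and variance at most $16/3$. Let $\Sigma=\sum_i\omega_i$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:score}
\E D(\pi^k)=-\E\big[\Lambda(\pi^k)\,\Sigma\big].
\end{equation}
Since $\E\Sigma^2\le16Hk/3$, the Cauchy--Schwarz inequality finishes the proof, as in the Cram\'er--Rao bound.

\textbf{Part (c).}
Let the two groups be identical. The three actions have means $(\frac12,\frac12+\alpha,\frac12-\alpha)$ on task 1 and $(\frac34,\frac14,\frac14)$ on task 2. Steering group 1 by $u=(0,1,-1)$ gives $Gu=(\alpha/3,0)$, and steering it by $u=(1,0,0)$ gives $Gu=(0,1/18)$. Hence $\rho^*\ge\min\{\alpha/3,1/18\}\ge\alpha/5$.

Playing the first action in both groups is fair and optimal. Let $p_z$ be the probability that $\pi^k$ plays another action in group $z$, and let $\Delta_k=\E[f^*-f(\pi^k)]$. Then $\Delta_k\ge\E[p_1+p_2]/16$.

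Let $\Lambda$ be the gap on task 1, and let $J'=J_{1,2}$. Then $|\Lambda(\pi^k)|\le\alpha(p_1+p_2)\le\frac12$ and $D(\pi^k)=\frac13-\frac{p_1}2$. Put $x=\sqrt{32k\log(24k)}$. We have $|\Sigma|\le4k$, and Azuma's inequality gives $\Pr(|\Sigma|>x)\le1/(12k)$. So \eqref{eq:score} yields
\[
\tfrac13-8\Delta_k\le\E D(\pi^k)\le x\,\E|\Lambda(\pi^k)|+\tfrac12\cdot4k\cdot\tfrac1{12k}\le16\alpha x\Delta_k+\tfrac16 .
\]
Thus $\Delta_k\ge1/(48+96\alpha x)$. Summing over $k\le K$ proves the claim.

\textbf{Part (d).}
Let the two groups be identical, with actions $0$ and $1$. Say that a trajectory \emph{opens the lock} if its first $H/2$ actions are all $1$. Two states suffice to track this. Task 1 has mean reward $\frac34$ in the second half of a trajectory that opened the lock, and $\frac12$ otherwise. Task 2 has mean reward $\frac34$ for action $0$ and $\frac14$ for action $1$.

Each group can achieve the returns $(\frac12,\frac34)$, $(\frac12,\frac12)$ and $(\frac58,\frac12)$. So $f^*\ge\frac58$, and the gaps $(\pm\frac18,0)$ and $(0,\pm\frac14)$ are achievable. Their convex hull contains the stated square. Also $f(\pi^0)=\frac12+2^{-H/2}/16\le\frac12+\frac1{32}$.

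Consider the modified instance in which task 1 has mean $\frac12$ everywhere. Its task 1 gap is identically zero. Apply part (b) with $r'$ equal to the indicator of a single triple $(h,s,a)$. It shows that, on the modified instance, the expected occupancy measures of $\pi^k$ are those of $\pi^0$. Each trajectory therefore opens the lock with probability $2^{-H/2}$, and the original objective $f(\pi^k)$ has mean $f(\pi^0)$.

The runs on the two instances can be coupled to agree until the lock is first opened. This happens within $K$ episodes with probability at most $2K2^{-H/2}\le\frac1{32}$. On the original instance we therefore have $\E f(\pi^k)\le\frac12+\frac1{16}\le f^*-\frac1{16}$ for every $k\le K$. \qed

\section{Supporting Lemmas}

\noindent\textbf{Lemma 4 (Rank)}
\emph{Under Assumption 1.1 and with the score \eqref{eq:softmax}, $\lambda^\top G=0$ if and only if $\lambda^\top g(\pi)$ is the same for all policies.}

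\medskip\noindent\emph{Proof.}
The function $\lambda^\top g$ is a sum over groups of returns for signed reward functions. The entry $(z,h,s,a)$ of $\lambda^\top G$ equals $1/(2H)$ times the occupancy of this tuple under $\pi^0$, times the corresponding advantage of $\pi^0$. Every reachable tuple has positive occupancy. So if $\lambda^\top G=0$, all advantages at reachable tuples vanish. The difference $\lambda^\top g(\pi)-\lambda^\top g(\pi^0)$ is the expected sum of these advantages under $\pi$, and is therefore zero. The converse follows from $g(\pi^u)=g(\pi^0)+Gu$. \qed

\medskip\noindent\textbf{Lemma 5 (Plans)}
\emph{An affine combination of plans that is nonnegative on all trajectories is a plan. So is $\pi^u$ for $\|u\|\le1$.}

\medskip\noindent\emph{Proof.}
Let $x(\tau_h)$ be the product of a policy's action probabilities along the prefix $\tau_h$ that ends with $a_h$. These products satisfy $x(\tau_0)=1$ and $\sum_{a_h}x(\tau_h)=x(\tau_{h-1})$. Affine combinations inherit both identities. They also hold for $\pi^0_z(\tau_h)(1+\langle u,\sum_{i\le h}\psi_{z,i}\rangle)$, because each $\psi_{z,h}$ has mean zero.

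Conversely, suppose $x$ satisfies the identities and is nonnegative at $h=H$. Then it is nonnegative on all prefixes. The ratios $x(\tau_h)/x(\tau_{h-1})$ define a policy with plan $x$, where the action is arbitrary if the denominator is zero. \qed

\medskip
The remaining lemmas are standard.

\medskip\noindent\textbf{Lemma 6 (Wald's identity)}
\emph{If $x_1,\dots,x_n$ are bounded i.i.d.\ vectors and $t^*\le n$ is a stopping time, then $\E\sum_{i\le t^*}x_i=\E[t^*]\,\E[x_1]$.}

\medskip\noindent\textbf{Lemma 7 (Hoeffding's maximal inequality)}
\emph{If $x_1,\dots,x_n\in\mathbb R^p$ are i.i.d.\ with $\|x_i\|_1\le l$, then}
\[
\Pr\Big(\max_{t\le n}\Big\|\sum_{i\le t}(x_i-\E x_i)\Big\|_1>n\varepsilon\Big)\le2^p\exp\Big(-\frac{n\varepsilon^2}{2l^2}\Big).
\]
This follows from the scalar inequality by a union bound over sign vectors.

\medskip\noindent\textbf{Lemma 8}
\emph{If $x_1,\dots,x_n\in[0,1]$ are adapted and have conditional means $\mu_i$, then $\sum_i\mu_i\le2\sum_ix_i+2\log(1/\delta)$ with probability at least $1-\delta$.}

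\medskip
This is Markov's inequality for $\exp(\sum_i(\mu_i/2-x_i))$, which is a supermartingale because $\exp(-x)\le1-x/2$ on $[0,1]$.

\end{document}
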